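# An Exact Gain Threshold for RISE-Based Adaptive Control of the Position and Attitude Loops of Multi-Rotor UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the signum gain that a robust integral of the sign of the error (RISE) controller needs in order to reject all disturbances whose first two derivatives are bounded by $A$ and $B$. The setting is the multi-rotor model of Shi, Li and Dong, with unknown mass and diagonal inertia, noise-free measurements, and the two loops treated separately. One scheduled switch of the signum term identifies the parameters without persistent excitation. The threshold is then the root $\beta^*>A$ of
$$2a(\beta-A)(\beta+A)^2=B(2\beta^2+2A\beta-A^2),$$
where $a>0$ is the damping rate of the heaviest axis. For a sufficiently large linear gain, the errors converge globally for every admissible disturbance if and only if $\beta\ge\beta^*$, and exponentially if $\beta>\beta^*$. For all gains with $a>0$, convergence is locally exponential above $\beta^*$, while periodic errors occur below it. With state-dependent uncertainties and a large linear gain $K$, a signum gain $\beta^*+O(K^{-2})$ suffices semi-globally.

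## I. INTRODUCTION

A multi-rotor UAV that carries loads must follow its reference despite wind and despite a mass and inertia that change with the load. RISE feedback suits this task because it cancels smooth disturbances with a continuous input. Its signum gain $\beta$ sets the size of the jumps in the input rate, so it should be no larger than necessary.

Shi, Li and Dong [1] combine RISE feedback with a mass-inertia estimator. Their main theorem asserts semi-global asymptotic convergence of the tracking and estimation errors. It assumes persistent excitation, a sufficiently large linear gain $K$, filter gains $k_1,k_2>1/2$, and
$$\beta>A+B/k_2, \tag{1}$$
where $A$ and $B$ bound the first and second derivatives of the disturbance. Condition (1) goes back to Xian *et al.* [2]. Later work obtains exponential convergence [3] and treats saturation [4], output feedback [5] and prescribed performance [6]. In [5], the form (1) is still quoted as the gain condition for state-feedback RISE. For parameter estimation, [7] obtains convergence under disturbances that are independent of the reference, and [8] obtains finite-time convergence for undisturbed plants under interval excitation. Super-twisting control [9] needs no bound $B$, but it uses a non-Lipschitz proportional term and is not studied here.

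Two issues remain. First, the known RISE gain conditions are sufficient, and we know of none that is also necessary. Second, the estimator of [1], as printed, is biased, so its error cannot tend to zero (Section IV).

Write $a=K/M_{\max}-k_1$, where $M_{\max}$ is the mass or the largest moment of inertia. The contributions are as follows.

1) For large $K$ and any $k_1,k_2>0$, condition (1) is replaced by a necessary and sufficient condition $\beta\ge\beta^*$, where
$$\beta^*=A+\frac{3B}{8a}+O(a^{-2}).$$
Convergence is global, and exponential when $\beta>\beta^*$. Thus the required excess over $A$ vanishes as $K$ grows, whereas the excess in (1) stays fixed.
2) The same $\beta^*$ is the local threshold for all gains with $a>0$.
3) For the standard RISE error system with constant diagonal inertia and state-dependent uncertainty, $\beta^*+O(K^{-2})$ suffices semi-globally.

The first two results use a new estimator, which needs noise-free rates, and a feedforward term evaluated at the measured rate. After a start-up interval of any prescribed length, the feedback is the RISE law of [1]. As in [1], each loop is analysed with a given smooth reference. No claim is made about their underactuated cascade.

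Section II gives the model, Section III the controller and Section IV the estimator. Section V proves the results, Section VI evaluates them for the gains of [1], and Section VII concludes.

## II. DYNAMIC MODEL

Both loops of [1] have the form
$$M\ddot\eta+h(\dot\eta)+\Delta=u,\qquad \eta\in\mathbb R^3,\quad M=\operatorname{diag}(M_1,M_2,M_3). \tag{2}$$
In the outer loop, $M=mI$, $h$ is the constant weight vector, and the unknown parameter is $\theta=m$. In the inner loop, $M=J$, $h=\dot\eta\times J\dot\eta$, and $\theta$ is the diagonal of $J$. The signals $\eta$ and $\dot\eta$ are measured.

**Property 1.** There is a known regressor $\Psi$ such that $M\xi+h(\omega)=\Psi(\omega,\xi)\theta$ for all $\omega,\xi\in\mathbb R^3$.

**Assumption 1.** The parameters satisfy $0<\underline M\le M_j\le\overline M$. The reference $\eta_d$ is $C^4$ with bounded derivatives.

**Assumption 2.** For given $A,B>0$, each $\Delta_j$ is $C^1$, $|\dot\Delta_j|\le A$, and $\dot\Delta_j$ is $B$-Lipschitz. Such a disturbance is called *admissible*.

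No bound on $\Delta$ itself is prescribed. The counterexamples below are periodic and $C^2$, and they vary in one component only. The threshold is therefore unchanged if disturbances must be bounded and $C^2$, or if Euclidean norms are used.

## III. CONTROL DESIGN

### A. Controller

For $k_1,k_2>0$ define
$$e_1=\eta_d-\eta,\qquad e_2=\dot e_1+k_1e_1,\qquad r=\dot e_2+k_2e_2 .$$
Put $\zeta=(e_1,e_2,r)$, $\tilde\theta=\theta-\hat\theta$ and $z=(\zeta,\tilde\theta)$. For $K,\beta>0$ the input is
$$u=\Psi(\dot\eta,\ddot\eta_d)\hat\theta+\mu,\qquad \mu=K\big(e_2-e_2(0)\big)+\int_0^t\big(Kk_2e_2+\beta\varsigma\big)\,dt'. \tag{3}$$
Here $K$ corresponds to $k_s+1$ in [1]. Fix any $t_0>0$. We set $\varsigma=\operatorname{sgn}(t_0-t)\mathbf 1$ for $t<3t_0$, where $\mathbf 1=(1,1,1)^T$, and $\varsigma=\operatorname{sgn}(e_2)$ afterwards. Solutions are understood in the sense of Filippov.

Section IV gives $\hat\theta=\theta$ for $t\ge3t_0$. Then $M\ddot e_1=\Delta-\mu$, so
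$$Me_1^{(3)}=N+\tilde N-Kr-\beta\operatorname{sgn}(e_2) \tag{4}$$
with $N=\dot\Delta$ and $\tilde N=0$. The term $\tilde N$ is kept for Theorem 2.

### B. Signum Gain

Assume $a=K/M_{\max}-k_1>0$, where $M_{\max}=\max_jM_j$. Let
$$\kappa(s)=\tfrac12(4s-1-s^2),$$
which increases from $3/8$ to $1$ on $[1/2,1]$. Define $\beta^*>A$ by
$$a(\beta^*-A)=B\,\kappa\Big(\frac{\beta^*}{\beta^*+A}\Big). \tag{5}$$
This is the cubic in the abstract. The function $\beta\mapsto\kappa(\beta/(\beta+A))$ is positive, bounded and concave on $[A,\infty)$. Its quotient by $\beta-A$ therefore decreases strictly from $\infty$ to $0$. Hence $\beta^*$ is unique, and
$$A+\frac{3B}{8a}<\beta^*<A+\frac Ba,\qquad \beta^*=A+\frac{3B}{8a}+O(a^{-2}).$$
Since $\beta^*$ increases with $M_{\max}$, a sufficient gain can be computed from $\overline M$ when $K>k_1\overline M$.

## IV. PARAMETER ESTIMATION

We first explain why the estimator of [1] is replaced, using the notation of that paper. With zero disturbance, its update is driven by $H_2=-P_2\tilde\theta_2+\varrho_2\theta_2$, where $P_2\succeq\varrho_2I$. If all errors tended to zero, then $P_2$ would be bounded and $H_2\to\varrho_2\theta_2$. The update law would eventually give $\theta_2^T\Gamma^{-1}\dot{\hat\theta}_2\le-\sigma_1\varrho_2|\theta_2|^2/2$, which contradicts the convergence of $\hat\theta_2$.

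The replacement is an elementary step-response test. Let
$$D_\varepsilon f=f(t_0+2\varepsilon)-2f(t_0+\varepsilon)+2f(t_0-\varepsilon)-f(t_0-2\varepsilon),\qquad M_j^\circ=\lim_{\varepsilon\downarrow0}\frac{-2\beta\varepsilon^2}{D_\varepsilon\dot\eta_j}. \tag{6}$$
The estimate $\hat\theta$ equals an arbitrary initial guess on $[0,2t_0]$. It moves linearly to the value given by (6) on $[2t_0,3t_0]$, and then stays there.

**Proposition 1.** Under Assumptions 1 and 2, every solution exists for all $t\ge0$, and $\tilde\theta(t)=0$ for $t\ge3t_0$.

*Proof.* Put $\iota=\mu-\Delta-Ke_2$. On $[0,3t_0]$ the equations for $(\eta,\dot\eta,\iota)$ are affine, except for the inner-loop term $\dot\eta\times(\hat J-J)\dot\eta$, which is orthogonal to $\dot\eta$. Gronwall's inequality for $|\eta|^2+\dot\eta^TM\dot\eta+|\iota|^2$ excludes escape in either time direction. After $3t_0$, the right side of (4) will have linear growth.

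On $[0,2t_0]$ we have $M\ddot\eta=\mathcal F-\beta|t-t_0|\mathbf 1$, where $\mathcal F$ is $C^1$. Hence $\ddot\eta$ is Lipschitz, and (2)–(3) then show that $\dot{\mathcal F}$ is Lipschitz. The operator $D_\varepsilon$ annihilates quadratics and maps $(t-t_0)|t-t_0|$ to $4\varepsilon^2$. Therefore $D_\varepsilon\dot\eta_j=-2\beta\varepsilon^2/M_j+O(\varepsilon^3)$, and $M_j^\circ=M_j$. ∎

## V. STABILITY ANALYSIS

The analysis follows $e_2$ from one zero to the next, as is classical for relay loops of relative degree two [10]. A disturbance can feed this oscillation by parametric resonance. The task is to compare the largest possible gain with the damping, at finite as well as small amplitudes.

### A. Single-Axis Analysis

For axis $j$ put
$$a_j=\frac K{M_j}-k_1,\quad \tau=a_jt,\quad (x_j,y_j)=\frac{M_ja_j^3}{B}(e_{2,j},e_{1,j}),\quad (n_j,\alpha_j,b_j)=\frac{a_j}B(N_j,A,\beta).$$
Primes on signals denote $d/d\tau$. Since $e_1^{(3)}=\ddot e_2-k_1\dot e_2+k_1^2e_2-k_1^3e_1$, equation (4) becomes, without the index,
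$$x''+x'+b\operatorname{sgn}x=n+d,\qquad |n|\le\alpha,\quad |n'|\le1. \tag{7}$$
Here $\dot y_j=x_j-k_1y_j$ and
$$d_j=f_j-\ell_jx_j,\qquad \ell_j=\frac{Kk_2/M_j+k_1^2}{a_j^2},\qquad f_j=\frac{k_1^3}{a_j^2}y_j+\frac{a_j}B\tilde N_j. \tag{8}$$
In this subsection $d$ is treated as an arbitrary measurable input. For $b>\alpha$ define
$$p=b-\alpha,\quad q=b+\alpha,\quad s=b/q,\quad \delta=p-\kappa(s),\quad \gamma=\tfrac12(1-s^2),$$
$$\nu=\int_0^1|2\xi(1-\xi)-\gamma|\,d\xi=\frac16-\frac{s^2}2+\frac{2s^3}3,\qquad \lambda=\frac pq\Big(-\frac13+\frac1{3q}+\frac\gamma p\Big).$$
Using $p/q=2s-1$ gives
$$-\frac13+\frac\nu p+\lambda=-\frac{2s\delta}{3p}. \tag{9}$$
The smallest $\delta_j$ belongs to the heaviest axis and has the sign of $\beta-\beta^*$.

Let $v=x'$, let $P=b|x|-nx$ as in the P-functions of [3], [5], and put $U=(v^2+2P)^{1/2}$. Suppose for now that
$$\delta\ge0,\qquad U\le R_0,\qquad |d|\le\bar d\le1/8 . \tag{10}$$
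Then $p\ge3/8$ and $|x|\le\frac43U^2$. Since $v=0$ almost everywhere on $\{x=0\}$, we have almost everywhere
$$\tfrac12(U^2)'=-v^2+vd-n'x,\qquad\text{so}\qquad |U'|\le\tfrac73U+\bar d\quad\text{where }U>0. \tag{11}$$
While $x$ has a fixed sign $\sigma$, we have $\sigma(v+x)'\le-1/4$. Every interval without a zero of $x$ therefore has length at most $T_0=8(R_0+\frac43R_0^2)$.

An *arc* is an interval between consecutive zeros, translated to $[0,T]$. On it, $g=b-\sigma n$ is $1$-Lipschitz and $g\ge p$. Solving (7) gives the end speeds $w_0=|v(0)|$ and $w_1=|v(T)|$:
$$w_0=\int_0^T(g-\sigma d)(1-E)\,d\tau,\qquad w_1=\int_0^T(g-\sigma d)E\,d\tau,\qquad E(\tau)=\frac{e^\tau-1}{e^T-1}.$$
Let $W_0,W_1$ be these integrals with $d$ deleted, and let $g_0=g(0)$. The ratio $g/g_0$ is bounded above and away from zero. Hence, with constants depending only on an upper bound for $R_0$,
$$w_i\asymp g_0T,\qquad w_i=\tfrac12g_0T\big(1+O(T+\bar d)\big),\qquad \log\frac{w_1}{w_0}=\log\frac{W_1}{W_0}+O\Big(\frac{\bar dT}{w_0}\Big). \tag{12}$$

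Write $g(T\xi)=g_0+TF(\xi)$, so that $F(0)=0$ and $|F'|\le1$. Put
$$\omega(F)=|F(1)|+\Big|\int_0^1F\,d\xi\Big|+\Big|\int_0^1F\,\xi(1-\xi)\,d\xi\Big|.$$
We have $E(T\xi)=\xi-\frac T2\xi(1-\xi)+O(T^2)$ and
$$\int_0^1\big(2E(T\xi)-1\big)d\xi=\frac2T-\coth\frac T2=-\frac T6+O(T^3).$$
Thus $\Theta=(W_1-W_0)/(W_1+W_0)$ satisfies
$$\Theta=-\frac T6+\frac T{g_0}\int_0^1F\,(2\xi-1)\,d\xi+O\big(T^2\omega(F)+T^3\big).$$
Also $|\Theta|$ stays away from $1$, and $\log(W_1/W_0)=2\operatorname{artanh}\Theta$. Integration by parts yields
$$\frac1T\log\frac{W_1}{W_0}=-\frac13+\frac2{g_0}\int_0^1F'\,\xi(1-\xi)\,d\xi+O\big(T\omega(F)+T^2\big). \tag{13}$$
For $d=0$, the bound on zero-free intervals and (11)–(13) hold under any fixed positive lower bound on $b-|n|$, with constants depending on that bound.

Formula (13) describes short arcs. The next inequality covers arcs of every length.

**Lemma 1.** If $T>0$ and $g\ge3/8$ is $1$-Lipschitz on $[0,T]$, then
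$$W_1/W_0<\big(g(T)/g(0)\big)^{3/8}.$$

*Proof.* Let $g_1=g(T)$, and choose $\tau_*\in(0,T)$ with $E(\tau_*)=g_1^{3/8}/(g_0^{3/8}+g_1^{3/8})$. Put
$$g_*=g(\tau_*),\qquad T_+=T-\tau_*,\qquad X=1-e^{-\tau_*},\qquad Y=e^{T_+}-1.$$
Since $E(\tau_*)/(1-E(\tau_*))=X/Y$, we have $g_0^{3/4}X^2=g_1^{3/4}Y^2$. The claim is equivalent to $\int_0^Tg\,(E-E(\tau_*))\,d\tau<0$, that is, to $I_+<I_-$, where
$$I_-=\int_0^{\tau_*}g(\tau_*-\tau)(1-e^{-\tau})\,d\tau,\qquad I_+=\int_0^{T_+}g(\tau_*+\tau)(e^\tau-1)\,d\tau.$$
It suffices to prove
$$I_->\tfrac12g_*^{1/4}g_0^{3/4}X^2,\qquad I_+\le\tfrac12g_*^{1/4}g_1^{3/4}Y^2. \tag{14}$$

For the first inequality let $G(\tau)=g(\tau_*-\tau)$ and $\Lambda=1-e^{-\tau}$. Integrate the derivative of $\frac12G(\Lambda^2-X^2/4)$, use $|G'|\le1$ and $G\ge3/8$, and substitute $\Lambda=X\xi$:
$$\frac{X^2}2\cdot\frac{3g_0+g_*}4-I_-=\int_0^{\tau_*}\Big[\frac{G'}2\Big(\Lambda^2-\frac{X^2}4\Big)-G\Lambda^2\Big]d\tau\le\frac{X^3}2\int_0^1\frac{|\xi^2-\frac14|-\frac34\xi^2}{1-X\xi}\,d\xi.$$
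The last numerator has integral zero. It is positive for $\xi<1/\sqrt7$ and negative for $1/\sqrt7<\xi<1$. The weight $1/(1-X\xi)$ is strictly increasing, so the integral is negative. The arithmetic–geometric mean inequality now gives the first part of (14).

For the second part, note that $|(\log g)'|\le8/3$. Hence $g_1=g_*e^{\frac83(2\tau_p-T_+)}$ for some $\tau_p\in[0,T_+]$, and
$$g(\tau_*+\tau)\le g_*e^{\frac83\min(\tau,\,2\tau_p-\tau)}.$$
Consequently
$$\frac{\frac12g_*^{1/4}g_1^{3/4}Y^2-I_+}{g_*}\ge\int_0^{T_+}\Big(e^{4\tau_p-2\tau}-e^{\frac83\min(\tau,\,2\tau_p-\tau)}\Big)(e^\tau-1)\,d\tau .$$
For $\tau>\tau_p$ the integrand has the sign of $\tau-2\tau_p$. Over $T_+\ge\tau_p$, the integral is therefore smallest at $T_+=2\tau_p$. With $\psi=e^{\tau_p/3}\ge1$, its value there is
$$\Pi(\psi)=\tfrac12\psi^{12}-\tfrac{48}{55}\psi^{11}+\tfrac34\psi^8-\tfrac25\psi^6+\tfrac1{44}.$$
Finally, $\Pi(1)=0$ and $\Pi'(\psi)=\frac65\psi^5(\psi-1)^3(5\psi^3+7\psi^2+6\psi+2)\ge0$. ∎

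The next two lemmas hold in either of two settings.

- **(G)** The numbers $R_0,p_1$ are given, $\delta\ge0$, $p\le p_1$, and $\alpha$ is sufficiently large in terms of $R_0,p_1$. Constants depend only on $R_0,p_1$.
- **(L)** The numbers $\alpha,b$ are fixed with $\delta>0$, and $R_0$ is sufficiently small. Constants depend only on $\alpha,b$.

A *cycle* consists of two consecutive arcs. They have opposite signs, because their end speeds are positive.

**Lemma 2.** There are $c,C>0$ and a function $\phi$ with $|\phi|\le C$ such that the following holds under (10). Across a cycle of length $S$, with speed $w$ at its middle zero, the increment of $\log U-\phi(n)$ is at most
$$S\big[-c(\delta+w)+C\bar d/w\big].$$

*Proof.* For an arc, let $Q$ be $\log(W_1/W_0)$ minus the increment of $\phi(n)$. At zeros of $x$ we have $U=|v|$. By (12), it suffices to bound $Q_++Q_-$, the sum over the positive and negative arcs.

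*Setting (G).* Choose $c_0>0$ with $\coth(T/2)-2/T\ge c_0T$ on $(0,T_0]$. Put $G_0=3/c_0$ and
$$\phi(n)=\gamma\log\min\{b-|n|,\ G_0+2T_0\}.$$

Suppose first that $b-|n|\ge G_0$ throughout the cycle. On each arc $g$ differs from its mean by at most $T$, so $\Theta\le-c_0T+T/G_0<0$. The increment of $\phi$ has modulus at most $T/G_0$. Hence $Q\le-c_0T$, which suffices because $\delta+w\le p_1+R_0$.

Otherwise $b-|n|\le G_0+2T_0$ throughout the cycle. For large $\alpha$ the sign of $n$ is then constant. By the symmetry $(x,n,d)\mapsto-(x,n,d)$ we may take $n>0$, so $\phi=\gamma\log(b-n)$.

Let $T,g,F$ refer to the positive arc, and let $T_-$ be the length of the negative arc. By (12), $w\asymp T\asymp\alpha T_-$. On the negative arc $b+n=q+O(g_0-p+T)$, so (12) also gives
$$\frac{T_-}T=\frac pq+O\Big(\frac{g_0-p+T+\bar d}\alpha\Big).$$
Apply (13) to the negative arc, using $|\phi'|\le\gamma/p$ and $2\int_0^1\xi(1-\xi)d\xi=1/3$. This gives
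$$Q_-/T\le\lambda+C(g_0-p+T+\bar d)/\alpha. \tag{15}$$
It remains to prove that, for some $c>0$ and all large $\alpha$,
$$Q_+/T+\lambda\le-c(\delta+g_0-p+T). \tag{16}$$
Indeed, adding (15) and (16) and enlarging $\alpha$ proves the lemma.

If (16) fails, it fails with $c=1/k$ along a sequence with $\alpha\to\infty$ as $k\to\infty$. Along this sequence $s\to1/2$, $\gamma\to3/8$ and $\lambda\to0$. Pass to a subsequence on which $p,g_0,T$ converge and $F$ converges uniformly to some $F_\infty$. If $T$ has a positive limit, then $Q_+$ has a nonnegative limit, contrary to Lemma 1.

So $T\to0$. Put
$$I(F)=\int_0^1F'\big(2\xi(1-\xi)-\gamma\big)d\xi\le\nu.$$
By (9) and (13),
$$\frac{Q_+}T+\lambda=-\frac{2s\delta}{3p}-\frac{\nu(g_0-p)}{pg_0}-\frac{\nu-I(F)}{g_0}+O\big(T\omega(F)+T^2\big). \tag{17}$$
The three main terms are nonpositive, and the left side is at least $-o(1)$. Hence $\nu-I(F)\to0$. Integration by parts shows that $I(F)$ passes to the uniform limit. Therefore $F_\infty'=1$ almost everywhere on $(1/4,3/4)$, and $F_\infty'=-1$ almost everywhere outside it.

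Thus $F_\infty$ is odd about $1/2$ and $F_\infty(1/4)=-1/4$. The first fact gives $\omega(F)\to0$. The second, together with $g(T/4)\ge p$, gives $g_0-p\ge T/5$ eventually. So (17) is at most $-c'(\delta+g_0-p+T)$ for a fixed $c'>0$, a contradiction.

*Setting (L).* For $0\le n\le\alpha$, a subscript $n$ means that $\alpha$ is replaced by $n$ while $b$ is kept. Let $\phi$ be even, with $\phi(0)=0$ and $\phi'(n)=-\gamma_n/p_n$ for $n\ge0$. Since $\gamma_0=0$, the derivative $\phi'$ is Lipschitz.

By symmetry, assume that the value $n$ at the middle zero is nonnegative. By (12), $T_-/T=p_n/q_n+O(T+\bar d)$. Applying (13) to both arcs and then (9) gives
$$\frac{Q_++Q_-}T\le-\frac13+\frac{\nu_n}{p_n}+\lambda_n+O(T+\bar d)=-\frac{2s_n\delta_n}{3p_n}+O(T+\bar d).$$
Moreover,
$$\frac{\delta_n}{p_n}=1-\frac{s_n\kappa(s_n)}{b(2s_n-1)},\qquad \frac d{ds}\,\frac{s\kappa(s)}{2s-1}=\frac{(1-s)(4s^2-7s+1)}{2(2s-1)^2}\le0\quad\text{on }(\tfrac12,1].$$
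As $s_n\ge s$, we get $\delta_n/p_n\ge\delta/p>0$. Since $T\le T_0$, taking $R_0$ small finishes the proof. ∎

**Lemma 3.** There are $\chi\in(0,1/2]$ and $\epsilon_0,C>0$ with the following property. Let $0<R\le R_0$. Suppose that $U\le R$ and $|d|\le\epsilon_0R(\delta+R)$ on an interval starting at $\tau_0$. Then, within that interval,
$$U(\tau)\le R/2\qquad\text{for }\tau\ge\tau_0+C/(\delta+R).$$
If $U(\tau_0)\le\chi R$, then $U\le R/2$ on the whole interval.

*Proof.* Fix $\chi$ provisionally, and take $\epsilon_0$ small in terms of $\chi$. Then (10) holds. Consider a subinterval $[\tau_1,\tau_2]$ on which $U\ge\chi R$. There (11) gives $|(\log U)'|\le4$, and the bracket in Lemma 2 is at most $-c\chi(\delta+R)/2$.

The zeros of $x$ in this subinterval are simple, hence finite in number. It therefore consists of consecutive cycles and a remainder of length at most $3T_0$. Summing Lemma 2 gives
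$$U(\tau_2)\le C_1U(\tau_1)\,e^{-c\chi(\delta+R)(\tau_2-\tau_1)/2},$$
where $C_1\ge1$ does not depend on $\chi$. Choose $\chi=1/(2C_1)$. Then $U$ is at most $\chi R$ at some time within $C/(\delta+R)$ of $\tau_0$. On any later excursion above that level it is at most $C_1\chi R=R/2$. ∎

### B. Closed-Loop Analysis

**Lemma 4.** Let a solution of (4) be defined for all large $t$, with $|N_j|\le A$, $N_j$ $B$-Lipschitz, and $|\tilde N|\le L|\zeta|$. There are $K_0,C_0>0$, depending only on $\underline M,\overline M,k_1,k_2,A,B,L$, such that
$$K\ge K_0,\qquad \beta>A,\qquad \delta_{\min}:=\min_j\delta_j\ge C_0L/K$$
imply $|\zeta(t)|=O(1/t)$. If also $\delta_{\min}>0$, the convergence is exponential, at a rate independent of the solution and of $N$.

*Proof.* Put $\epsilon=1/K$, and let $x,y,v,f,U$ now denote vectors. Constants are independent of $\beta$ and of large $K$. We have $a_j\asymp K$ and $\ell_j\asymp\epsilon$, and (8) gives
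$$|f|\le C\big(L\epsilon|v|+\epsilon^2|x|+\epsilon^2|y|\big). \tag{18}$$

*Step 1: an ultimate bound independent of $K$.* For large $K$ we have $b_j>4$. Let $\tilde n_j$ be $n_j$ clipped to $[-(b_j-4),\,b_j-4]$, and put
$$\tilde P_j=b_j|x_j|-\tilde n_jx_j,\qquad \pi_j=\max\{4-p_j,0\}.$$
Then $|n_j-\tilde n_j|\le\pi_j$ and $\tilde P_j\asymp P_j$. Also $|\tilde n_j'x_j|\le P_j/4$ almost everywhere, because $P_j\ge4|x_j|$ where clipping is inactive.

We use a clipped version of a Liénard-type energy (compare [11]):
$$V_j=\tfrac12v_j^2+\tfrac12(v_j+x_j)^2+2\tilde P_j+\ell_jx_j^2 .$$
Its derivative satisfies
$$\begin{aligned}V_j'&=-v_j^2-\ell_jx_j^2-P_j+2(n_j-\tilde n_j)v_j-2\tilde n_j'x_j+(2v_j+x_j)f_j\\&\le-\tfrac12v_j^2-\ell_jx_j^2-\tfrac12P_j+2\pi_j^2+(2v_j+x_j)f_j .\end{aligned}$$
By (18) and Young's inequality, $(2v+x)^Tf\le\frac14|v|^2+C\epsilon^2(|x|^2+|y|^2)$ for large $K$. So $\mathcal V=\sum_j(K/a_j)V_j$ obeys
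$$\epsilon\dot{\mathcal V}\le-\tfrac14|U|^2-c_1\epsilon|x|^2+C\epsilon^2|y|^2+2|\pi|^2, \tag{19}$$
and $c|U|^2\le\mathcal V\le C(|U|^2+|x|^2)$. Since $\frac d{dt}|y|^2\le-k_1|y|^2+|x|^2/k_1$, the function $\mathcal W=\mathcal V+\frac12c_1k_1|y|^2$ satisfies
$$\dot{\mathcal W}\le-c\mathcal W+2K|\pi|^2 .$$
If $\pi=0$, this proves exponential convergence.

Otherwise some $p_j<4$. The ratios $a_i/a_j$ are bounded, so all $p_j$ are at most a constant $p_1$. The last inequality gives $|y|^2\le CK$ eventually. Then (19) gives $\epsilon\dot{\mathcal V}\le-\frac14|U|^2+C$. As $\mathcal V\le C(|U|^2+|U|^4)$, eventually $|U|\le R_0$ for a constant $R_0$.

Define the time-dependent sets
$$\mathcal B_R=\{U_j\le R,\ |y_j|\le2R^2/k_1\text{ for all }j\}.$$
Since $|x_j|\le\frac43R_0^2$ and $\dot y_j=x_j-k_1y_j$, the solution eventually remains in $\mathcal B_{R_0}$.

*Step 2: contraction.* Increase $K_0$ so that setting (G) applies to every axis. Suppose that the solution remains in $\mathcal B_R$, where $R\le R_0$. By (8) and (18),
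$$|d_j|\le C\epsilon R(L+R)\le\epsilon_0R(\delta_j+R)$$
if $K_0$ and $C_0$ are large enough. Lemma 3 gives $U_j\le R/2$ after a time $C/(\delta_{\min}+R)$. From then on $|x_j|\le R^2/3$. After a further time $(\log12)/k_1$,
$$|y_j|\le\frac{R^2}{3k_1}+\frac1{12}\cdot\frac{2R^2}{k_1}=\frac{2(R/2)^2}{k_1}.$$
Thus $R$ can be halved within time $C+C/(\delta_{\min}+R)$. Since $|\zeta|\le CR$ on $\mathcal B_R$, iteration proves both rates. ∎

**Theorem 1.** Consider either loop (2) under Assumptions 1 and 2, with the controller (3) and the estimator (6). Let $k_1,k_2,\beta,a>0$, and let $\beta^*$ be given by (5).

**(i)** There is $K_0=K_0(\underline M,\overline M,k_1,k_2,A,B)$ such that, if $K\ge K_0$ and $\beta\ge\beta^*$, then $|z(t)|=O(1/t)$ for every initial condition, reference and admissible disturbance. If $\beta>\beta^*$, the convergence is exponential, at a rate independent of these.

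**(ii)** If $\beta>\beta^*$, then $z\to0$ exponentially whenever $|z(3t_0)|$ is below a positive constant independent of the reference and the admissible disturbance. No further condition on $K$ is needed.

**(iii)** If $\beta<\beta^*$, then for every reference there are an admissible periodic $C^2$ disturbance and a solution whose tracking error is periodic and nonzero for $t\ge3t_0$. They can be chosen with $|z(3t_0)|$ arbitrarily small.

In particular, for $K\ge K_0$, global convergence for all admissible disturbances holds if and only if $\beta\ge\beta^*$.

*Proof.* (i) Apply Proposition 1, and then Lemma 4 with $L=0$.

(ii) Every axis is in setting (L). For small $R$, (8) gives $|d_j|\le CR^2\le\epsilon_0R\delta_j$ on $\mathcal B_R$. Fix such an $R$, and start with $U_j\le\chi R$ and $|y_j|\le R^2/k_1$. Until the first exit from $\mathcal B_R$, Lemma 3 gives $U_j\le R/2$, and hence $|y_j|\le R^2/k_1$. So there is no exit, and the halving argument of Step 2 applies.

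(iii) Work on an axis with $M_j=M_{\max}$, and begin with (7) for $d=0$. Choose $n_0\in(0,\min\{\alpha,b\})$ with
$$b-n_0<\kappa\big(b/(b+n_0)\big).$$
If $\beta>A$, take $n_0$ close to $\alpha$. If $\beta\le A$, take $n_0$ close to $b$. For the rest of the proof, $p,q,s,\gamma,\nu,\lambda,\delta$ are defined with $n_0$ in place of $\alpha$. Thus $p>0$ and $\delta<0$.

*Steering the amplitude.* Start at an upward zero of $x$ with small speed $w$, and put $S=2w(1/p+1/q)$. For a fixed $H\in C_c^\infty(0,1)$ and $\vartheta\in[0,1]$, apply
$$n(\tau)=n_0+\vartheta SH(\tau/S).$$
By (12), the positive arc has length $S/(2s)+O(w^2)$ and the cycle has length $S+O(w^2)$. For small $w$, the cycle therefore ends after $n$ has returned to $n_0$. By (13), its final speed $\hat w$ satisfies
$$\log(\hat w/w)=S\big[-\tfrac13+\vartheta\,\mathcal G(H')\big]+O(w^2), \tag{20}$$
where $\mathcal G$ is the following bounded linear functional on $L^1(0,1)$:
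$$\mathcal G(\varphi)=\frac1s\int_0^1\xi(1-\xi)\Big[-\frac1p\,\varphi\Big(\frac\xi{2s}\Big)+\frac p{q^2}\,\varphi\Big(\frac{1+p\xi/q}{2s}\Big)\Big]d\xi .$$
Let $\varphi_*=-1$ on the centred subinterval of $[0,1/(2s)]$ of length $1/2$, and let $\varphi_*=1$ elsewhere. This function has mean zero, and (9) gives
$$-\frac13+\mathcal G(\varphi_*)=-\frac13+\frac1{2s}\Big(\frac{\nu+\gamma(2s-1)}p+\frac p{3q^2}\Big)=-\frac\delta{3p}>0 .$$
By approximation in $L^1$, we can fix $H\in C_c^\infty(0,1)$ with $\sup|H'|<1$ and $\mathcal G(H')>1/3$.

The crossings are transversal, so $\hat w$ depends continuously on $\vartheta$. By (20), it takes every value in $[w-cw^2,\,w+cw^2]$ for some $c>0$. Hence any small positive speed can be steered monotonically to any other in finitely many cycles. By symmetry, the same holds at downward zeros with $n$ near $-n_0$.

*Closing the orbit.* Start from $(x,v,n)=(0,w,n_0)$. Move $n$ smoothly and monotonically to $-n_0$ in a fixed time, with $|n'|\le1/2$ and with $n$ constant near both ends. Then wait for a downward zero. The elapsed time is bounded, so (11) shows that the speed there is comparable to $w$. Now steer this speed to exactly $w$.

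The final state is $(0,-w,-n_0)$. Repeating the construction with alternating signs gives an antiperiodic solution with $n$ smooth, $U=O(w)$ and $|n|\le n_0+O(w)$. Also $\sup|n'|$ is at most a constant smaller than $1$.

*Returning to the loop.* Let $y$ be the periodic solution of $ay'=x-k_1y$. It is antiperiodic and nonzero, and $y,y'=O(w^2)$. Put
$$\hat n=n+\ell_jx-k_1^3a^{-2}y .$$
This function is $C^1$ and antiperiodic. For small $w$ it satisfies $|\hat n|\le\alpha$ and $|\hat n'|\le1$. By (8), $(x,y)$ gives a solution of (4) with $\dot\Delta_j(t)=(B/a)\hat n(at)$. Antiperiodicity makes $\Delta_j$ periodic. Give the other axes zero error and constant disturbances.

Finally, the start-up equations for $(\eta,\dot\eta,\iota)$ involve $\Delta$ only through $\dot\Delta$, and $\hat\theta(t)$ is determined in advance by Proposition 1. Solve these equations backwards from the constructed state at $3t_0$. Then choose the additive constant in $\Delta$ so that $\mu(0)=0$. This yields the required solution, with $|z(3t_0)|=O(w)$. ∎

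The next theorem does not use the estimator. It covers, for example, the feedforward $\Psi(\dot\eta_d,\ddot\eta_d)\hat\theta$ of [1] with a constant inexact estimate. In that case $A$ and $B$ must bound the first two derivatives of $\Delta+\Psi(\dot\eta_d,\ddot\eta_d)\tilde\theta$, and $\tilde N=\frac d{dt}[h(\dot\eta)-h(\dot\eta_d)]$.

**Theorem 2.** Consider (4) for $t\ge0$, with $|N_j|\le A$ and $N_j$ $B$-Lipschitz. Suppose that $|\tilde N|\le\rho(|\zeta|)|\zeta|$, where $\rho$ is nondecreasing and independent of $K$ and $\beta$. For all $Z>0$ and $\bar\beta>A$ there are $K_1,C>0$ such that
$$K\ge K_1,\qquad \beta^*+CK^{-2}\le\beta\le\bar\beta,\qquad |\zeta(0)|\le Z$$
imply that $\zeta\to0$ exponentially. For $0<\beta<\beta^*$ the conclusion fails, even with $\tilde N=0$.

*Proof.* Choose $Z_r>Z$, $Z_2>\max\{Z,Z_r/k_2\}$ and $Z_1>\max\{Z,Z_2/k_1\}$. Consider the box
$$|r_j|\le Z_r,\qquad |e_{2,j}|\le Z_2,\qquad |e_{1,j}|\le Z_1 .$$
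In this box, (4) gives $M_j\dot r_j=-Kr_j+O(1)$, uniformly in $K$ and in $\beta\le\bar\beta$. For large $K$ the motion points strictly inward near every face, so the box is invariant. Hence $|\tilde N|\le L|\zeta|$ for some $L\ge1$ independent of $K$.

For $\beta\ge A$ and large $K$,
$$\frac{\partial\delta_{\min}}{\partial\beta}\ge\frac aB-\frac3{8A}\ge\frac a{2B}.$$
Thus $\beta\ge\beta^*+CK^{-2}$ gives $\delta_{\min}\ge C_0L/K>0$ when $C$ is large, and Lemma 4 applies. The last assertion follows from the periodic solution in Theorem 1(iii). ∎

## VI. EXAMPLE

The table evaluates (1) and (5) for the parameters and gains of [1], where $\beta=1$ and $k_2=1$. We take $A=1/2$, so $s=2/3$ and $\kappa(s)=11/18$. The entries are computed from the formulas, not simulated.

| Loop | $M_{\max}$ | $K$ | $k_1$ | $a$ | Limit on $B$ from (1) | Exact local limit on $B$ |
|---|---|---|---|---|---|---|
| Outer | 3.12 | 6.4 | 1 | 1.05 | 0.5 | 0.86 |
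| Inner | 0.2 | 5.5 | 2 | 25.5 | 0.5 | 20.86 |

Locally, the attitude loop tolerates a second disturbance derivative about forty times larger than (1) allows. These values rest on parts (ii) and (iii) of Theorem 1. The constant $K_0$ comes from a compactness argument, so we do not claim that these particular gains also satisfy part (i).

## VII. CONCLUSION

For each loop of the multi-rotor model with noise-free measurements, the cubic (5) gives the exact RISE signum gain. It is the local threshold whenever $a>0$, and the global threshold when $K$ is sufficiently large. The parameters are recovered in a prescribed time without persistent excitation. It remains open whether the global statement holds for every $a>0$, and how the threshold changes in the full underactuated cascade.
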